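\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Value of History in Binary Social Learning:\\
A Short Proof of the Sato--Shimizu Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value of history is what an agent gains from seeing earlier actions as well
as her own signal. Sato and Shimizu study it with two equally likely states, two
actions, symmetric costs of error, and finite, conditionally i.i.d.\ signals,
selecting equilibria in the agents' order of arrival. They show that any
information structure is weakly dominated, in value of history for all agents at
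once, by a mixture of full and no information. They also show that every
maximizer for an agent after the first is equivalent to such a mixture.

This note gives a short, self-contained proof of both statements. One
term-by-term inequality bounds the payoffs under every strategy profile, and a
single term of that inequality decides whether the bound can be attained.
\end{abstract}

\section{Introduction}\label{sec:intro}

Someone who decides after others can learn from what they did. How much this is
worth depends on the quality of private information. If signals reveal the
state, she has no need for the record of past actions. If they are pure noise,
the record has nothing to tell her. A platform that keeps or sells such a record
therefore has reason to ask which signals make it most valuable.

\citet{history} answer this question in the sequential model with two equally
likely states, two actions, symmetric costs of error, and finite, conditionally
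i.i.d.\ signals. Under their equilibrium selection, recalled in
Definition~\ref{def:value}, it is enough to consider signals that either reveal
the state or say nothing. Moreover, every structure that maximizes the value of
history for an agent after the first is equivalent to one of this kind.

This note proves their theorem, in the same model and at full strength, by
counting errors. Let $\varepsilon$ be the probability mass that the signal
distributions in the two states have in common. An agent who acts optimally on
her signal alone errs with probability $\varepsilon/2$. Agent $i$, however she
and her predecessors behave, errs with probability at least $\varepsilon^i/2$.
For $i\ge2$ the bound is strict if two inconclusive signals favor opposite
states. Otherwise a simple imitation rule attains it for all agents together.
Both parts of the theorem follow from these facts.

\subsection{Related Literature}

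The model belongs to the line of work begun by \citet{banerjee}, \citet{bhw},
and \citet{smith}. The closest work is \citet{history}, which contains the
theorem and the only earlier proof of it that I know. That proof splits private
beliefs and then imports three lemmas from \citet{information}. One bounds
equilibrium payoffs by the payoffs from observing past signals, one shows that
mixtures of full and no information attain this bound, and one compares
posteriors from repeated signals by mean-preserving spreads. Jensen's inequality
gives the weak comparison. The strict comparison takes a further lemma on the
conditional supports of the split posteriors and an induction over agents. Here
all of these steps are replaced by inequality \eqref{eq:key}, an inspection of
one of its terms, and one explicit strategy profile. No outside result is used.

Several ingredients are borrowed. The idea that opposite inconclusive signals
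cause a strict loss is from \citet[Lemma~1]{history}. The structures called
one-sided below, and the imitation rule for them, are from their Lemma~2. The
quantity $\varepsilon$ appears in a criterion for Blackwell comparisons in
\citet[Proposition~2]{information}. Finally, $1-\varepsilon$ is a total
variation distance, and the weak inequality in \eqref{eq:key} is a form of the
standard bound
$1-\mathrm{TV}(P^{\otimes i},Q^{\otimes i})\ge(1-\mathrm{TV}(P,Q))^i$; see, for
example, \citet[Section~1]{kontorovich}. The contribution of this note is to
apply that bound directly to arbitrary strategy profiles and to obtain the second
part of the theorem from its equality case.

\section{Model}\label{sec:model}

The state $\omega\in\{L,H\}$ is drawn once, each value having probability $1/2$.
Agents $i=1,2,\dots$ then choose actions $a_i\in A=\{0,1\}$ in turn. Action $0$
pays $0$. Action $1$ pays $1/2$ in state $H$ and $-1/2$ in state $L$.

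An \emph{information structure} $\pi$ consists of a finite signal set $S$ and two
distributions on it, $p=\pi(\cdot\mid H)$ and $q=\pi(\cdot\mid L)$. Signals that
have probability zero in both states are discarded. Given $\omega$, the agents'
signals $s_1,s_2,\dots$ are independent draws from $\pi(\cdot\mid\omega)$.
Signal $s$ induces the private belief $p(s)/(p(s)+q(s))$, and $\mu$ denotes the
distribution of this belief. Likewise $\mu^*$ and $\mu'$ correspond to $\pi^*$
and $\pi'$.

Agent $i$ sees her own signal and all earlier actions, so her strategy is a map
$\sigma_i:A^{i-1}\times S\to\Delta(A)$. Write $V_i(\pi,\bm\sigma)$ for her ex
ante payoff under the profile $\bm\sigma$, and $V(\pi)$ for the highest payoff
obtainable from one signal alone. A profile is an \emph{equilibrium} if no agent
can raise her ex ante payoff by changing only her own strategy.

\section{Value of History}\label{sec:value}

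The following two definitions are those of \citet{history}.

\begin{definition}\label{def:value}
Let $B^1(\pi)$ be the set of equilibria, and let
$B^{i+1}(\pi)=\argmax_{\bm\sigma\in B^i(\pi)}V_i(\pi,\bm\sigma)$. The
\emph{value of history for agent $i$} is\footnote{The maxima exist. The profiles
form a compact product of simplices on which each $V_i$ is continuous. The set of
equilibria is closed, and it is nonempty because agents can choose best responses
one after another. Hence each $B^i(\pi)$ is nonempty and compact.}
\[
\mathcal V_i(\pi)=\max_{\bm\sigma\in B^i(\pi)}V_i(\pi,\bm\sigma)-V(\pi).
\]
For a discount factor $\delta\in(0,1)$, the \emph{social value of history} is
$\mathcal V(\pi)=(1-\delta)\sum_{i\ge1}\delta^{i-1}\mathcal V_i(\pi)$.
\end{definition}

\begin{definition}
Two structures are \emph{equivalent}, written $\pi\sim\pi'$, when $V$ and every
$\mathcal V_i$ take the same values at both.
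\end{definition}

\begin{theorem}[\citealp{history}, Theorem~1]\label{thm:main}
In the model of Section~\ref{sec:model}, let $\pi$ be an information structure
and $\bm\sigma$ an equilibrium under it.
\begin{enumerate}
\item Some structure $\pi^*$ with $\supp(\mu^*)=\{0,\frac12,1\}$ satisfies
$\mathcal V_i(\pi^*)\ge\mathcal V_i(\pi)$ for every $i$. It has an equilibrium
$\bm\sigma^*$ with
$V_i(\pi^*,\bm\sigma^*)-V(\pi^*)\ge V_i(\pi,\bm\sigma)-V(\pi)$ for every $i$.
\item If $\pi$ maximizes $\mathcal V_i$ over all information structures for some
$i\ge2$, then $\pi\sim\pi'$ for some $\pi'$ with
$\supp(\mu')\subset\{0,\frac12,1\}$.
\end{enumerate}
\end{theorem}

The proof, given in Appendix~A, uses two features of $\pi$. The first is its
\emph{overlap}
\[
\varepsilon=\sum_{s\in S}m(s),\qquad\text{where } m(s)=\min\{p(s),q(s)\}.
\]
For the second, call a signal \emph{inconclusive} if $p(s)q(s)>0$. The structure
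is \emph{one-sided} if $p\le q$ on all inconclusive signals or $q\le p$ on all
inconclusive signals. The basic example is the mixture $\pi(\varepsilon)$, which
sends an uninformative signal with probability $\varepsilon\in[0,1]$ and
otherwise announces the state. It is one-sided and has overlap $\varepsilon$. Its
private beliefs lie in $\{0,\frac12,1\}$, and all three occur if
$0<\varepsilon<1$.

The idea is that each signal can be regarded as coming, with probability
$\varepsilon$, from a distribution common to the two states. With probability
$\varepsilon^i$ this happens to each of the first $i$ signals, and agent $i$ can
then only guess. This caps her value of history at
$(\varepsilon-\varepsilon^i)/4$. Lemmas~\ref{lem:bound} and~\ref{lem:attain}
prove the cap and show that, for $i\ge2$, exactly the one-sided structures reach
it. They therefore also identify every maximizer.

\begin{proposition}\label{prop:agent}
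For $i\ge2$, a structure maximizes $\mathcal V_i$ if and only if it is one-sided
and has overlap $i^{-1/(i-1)}$.\footnote{Proposition~1 of \citet{history} prints
the optimal probability as $(1/i)^{i-1}$. The exponent should be $1/(i-1)$.}
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:bound} and~\ref{lem:attain}, the maximum of $\mathcal V_i$
among structures with overlap $\varepsilon$ is $(\varepsilon-\varepsilon^i)/4$,
attained exactly by the one-sided ones. This function is strictly concave on
$[0,1]$, and its derivative vanishes where $i\varepsilon^{i-1}=1$.
\end{proof}

\section{Application: Markets for History}\label{sec:market}

\citet[Section~4]{history} consider a monopolist who sells access to the history
and may reset her price every period. In their equilibrium, buyer $i$ pays
$\mathcal V_i(\pi)$, so the seller's normalized discounted revenue is
$\mathcal V(\pi)$. The same two lemmas recover their solution of the seller's
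design problem.

\begin{proposition}\label{prop:seller}
For $\delta\in(0,1)$, a structure maximizes $\mathcal V$ if and only if it is
one-sided and has overlap $(1-\sqrt{1-\delta})/\delta$.
\end{proposition}

\begin{proof}
Summing over agents in Lemmas~\ref{lem:bound} and~\ref{lem:attain} gives
\[
\mathcal V(\pi)\le\frac{1-\delta}{4}\sum_{i\ge1}\delta^{i-1}(\varepsilon-\varepsilon^i)
=\frac{\delta\varepsilon(1-\varepsilon)}{4(1-\delta\varepsilon)},
\]
with equality exactly when $\pi$ is one-sided. The derivative of the right side
has the sign of $1-2\varepsilon+\delta\varepsilon^2$. This expression is strictly
decreasing on $[0,1]$ and vanishes at the stated value.
\end{proof}

\section*{Appendix A: Omitted Proofs}

Fix $\pi$ with overlap $\varepsilon$. The payoff specification gives
\begin{equation}\label{eq:errors}
1-4V_i(\pi,\bm\sigma)=\Pr(a_i=0\mid H)+\Pr(a_i=1\mid L).
\end{equation}
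With one signal alone it is optimal to choose $1$ exactly when $p(s)>q(s)$, so
\begin{equation}\label{eq:alone}
1-4V(\pi)=\sum_{s\in S}m(s)=\varepsilon.
\end{equation}

\begin{lemma}\label{lem:bound}
For every strategy profile $\bm\sigma$ and every $i$,
\[
V_i(\pi,\bm\sigma)-V(\pi)\le\frac{\varepsilon-\varepsilon^i}{4}.
\]
The inequality is strict if $i\ge2$ and $\pi$ is not one-sided.
\end{lemma}

\begin{proof}
Let $\phi(\bm s)$ be the probability that $a_i=1$ when the first $i$ signals are
$\bm s=(s_1,\dots,s_i)$. It is determined by the strategies and does not depend
on the state. By \eqref{eq:errors},
\begin{equation}\label{eq:key}
\begin{aligned}
1-4V_i(\pi,\bm\sigma)
&=\sum_{\bm s\in S^i}\Big[(1-\phi(\bm s))\prod_{k=1}^i p(s_k)
 +\phi(\bm s)\prod_{k=1}^i q(s_k)\Big]\\
&\ge\sum_{\bm s\in S^i}\prod_{k=1}^i m(s_k)=\varepsilon^i,
\end{aligned}
\end{equation}
because each bracket is a weighted average of two products that are both at least
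$\prod_k m(s_k)$. Together with \eqref{eq:alone}, this is the bound.

If $\pi$ is not one-sided, there are signals $s,t$ with $0<p(s)<q(s)$ and
$0<q(t)<p(t)$. For $i\ge2$, consider the term $\bm s=(s,t,\dots,t)$. Its two
products, $p(s)p(t)^{i-1}$ and $q(s)q(t)^{i-1}$, both strictly exceed
$\prod_k m(s_k)=p(s)q(t)^{i-1}$. Hence \eqref{eq:key} is strict.
\end{proof}

\begin{lemma}\label{lem:attain}
If $\pi$ is one-sided, some equilibrium attains the bound of
Lemma~\ref{lem:bound} for all agents, and
$\mathcal V_i(\pi)=(\varepsilon-\varepsilon^i)/4$ for every $i$.
\end{lemma}

\begin{proof}
Exchanging the names of the two states and of the two actions preserves
$\varepsilon$ and \eqref{eq:errors}, so assume $p\le q$ on inconclusive signals.
Then $m(s)=p(s)$ whenever $q(s)>0$, and hence
$\sum_{s:\,q(s)>0}p(s)=\varepsilon$.

Let each agent choose $1$ exactly when her signal has $q(s)=0$ or some
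predecessor chose $1$. In state $L$, nobody chooses $1$. In state $H$, agent $i$
chooses $0$ exactly when $q(s_k)>0$ for all $k\le i$, which has probability
$\varepsilon^i$. By \eqref{eq:errors} and \eqref{eq:alone}, every agent attains
the bound of Lemma~\ref{lem:bound}. Thus no profile gives any agent more than
this one does. It is therefore an equilibrium and belongs to every $B^i(\pi)$,
which gives the formula for $\mathcal V_i(\pi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\pi(\varepsilon)$ is one-sided with overlap $\varepsilon$, the lemmas give
\begin{equation}\label{eq:compare}
\mathcal V_j(\pi)\le\frac{\varepsilon-\varepsilon^j}{4}
=\mathcal V_j(\pi(\varepsilon))\qquad\text{for every }j.
\end{equation}

For part 1, take $\pi^*=\pi(\varepsilon)$ if $0<\varepsilon<1$. Otherwise the
bound is $0$ for every agent, and $\pi^*=\pi(\frac12)$ will do, its values being
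nonnegative. In either case let $\bm\sigma^*$ be the equilibrium that
Lemma~\ref{lem:attain} provides for $\pi^*$. The comparison with $\bm\sigma$
holds because Lemma~\ref{lem:bound} covers every profile.

For part 2, suppose $\pi$ maximizes $\mathcal V_i$ with $i\ge2$. Then
\eqref{eq:compare} is an equality at $j=i$, so $\pi$ is one-sided by
Lemma~\ref{lem:bound}. By Lemma~\ref{lem:attain}, \eqref{eq:compare} is then an
equality for every $j$. Also $V(\pi)=V(\pi(\varepsilon))$ by \eqref{eq:alone}.
Hence $\pi\sim\pi(\varepsilon)$.
\end{proof}

\end{document}
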